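# Maximising the Total Variation Distance of Labelled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal total variation distance of two labelled Markov decision processes (MDPs), over independently chosen strategies, measures how well an observer can tell them apart in the worst case. We show that it can be computed to any precision if the strategies have $m$ memory states, for any given $m\ge2$. For memoryless strategies we show the same under a decidable condition on the end components. We assume neither termination nor a lower bound on the probabilities that strategies use. We also show that three related quantities cannot be approximated within any constant less than $1/2$: the maximal distance under unbounded memory, the maximal distance when one biased coin resolves all choices, and the Hausdorff distance under memoryless strategies.

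## 1 Introduction

If two probabilistic systems are not equivalent, how different can they look? In the verification of anonymity, inequivalence says that a secret leaks. The *total variation distance* of the trace distributions says how much: it is the advantage of the best observer.

For *labelled Markov chains* (LMCs), Chen and Kiefer [3] showed that the distance can be computed to any precision and that distance one is decidable. Kiefer and Sistla [13] constructed observers with exponentially small error for chains at distance one. Whether the distance exceeds a given threshold is undecidable [12], so one has to aim at approximation.

In a *labelled MDP* the trace distribution also depends on a strategy. Kiefer and Tang [14] studied the qualitative comparison of MDPs under memoryless strategies. They showed that the existence of strategies with positive distance is in P, and of strategies with distance one in $\exists\mathbb R$. Related qualitative problems concern trace refinement [10] and perturbations of LMCs [9]. On the quantitative side, minimising the *bisimilarity* distance was studied in [15].

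In this paper we ask for the value of the worst-case total variation distance. Lower bounds can be enumerated by trying strategies and finite horizons. Upper bounds are the difficulty, because the distance is discontinuous in the strategy and the supremum need not be attained. For example, let an MDP emit $a$ until it chooses to stop visibly. Let an LMC emit $a$ forever with probability $1/2$, and otherwise stop at a geometrically distributed time. If the MDP stops with probability $x$ per step, the distance tends to $1$ as $x\to0$, but it is $1/2$ at $x=0$.

For MDPs $\mathcal D,\mathcal E$ with strategies $\alpha,\beta$, write $d(\alpha,\beta)$ for the distance. We consider the following quantities:

- $d^m_{\max}$, the supremum of $d(\alpha,\beta)$ over strategies with $m$ memory states;
- $d^\infty_{\max}$, the supremum over all strategies;
- $d_{\rm coin}$, the supremum when all choices are binary and one common probability resolves them in both MDPs, modelling a scheduler that sees nothing;
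- $d_H=\max\{\sup_\alpha\inf_\beta d(\alpha,\beta),\ \sup_\beta\inf_\alpha d(\alpha,\beta)\}$, the Hausdorff distance over memoryless strategies.

In Section 3 we give an approximation algorithm for $d^m_{\max}$. It applies to all MDPs if $m\ge2$, and to a decidable class of *regular* MDPs if $m=1$. The main step is to determine what an observer can see of a very rare action taken at an unpredictable time. One part of its effect averages out, and the other part is detected almost surely.

In Sections 4 and 5 we show that the other three quantities cannot be approximated. For $d_{\rm coin}$ and $d_H$ this happens although strategies are described by a few real numbers, so that the corresponding equivalence problems are decidable in the theory of the reals. Table 1 collects the results. Two technical proofs are in the appendix.

| Quantity | Approximation to any precision |
|---|---|
| $d^m_{\max}$, $m\ge2$ | computable (Theorem 11) |
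| $d^1_{\max}$, regular MDPs | computable (Theorem 11) |
| $d^\infty_{\max}$ | uncomputable (Theorem 12) |
| $d_{\rm coin}$ | uncomputable (Theorem 15) |
| $d_H$ | uncomputable (Theorem 16) |

*Table 1. Overview. The negative results hold for every fixed error less than $1/2$.*

Some of our tools come from earlier work. Separation of time scales is classical [11]. Tracking a state together with a support set is used in [6]. Lemma 13 combines the unary encoding of counter machines in weighted automata [1] with exponential penalties as in [7]; a related undecidability result for likelihood ratios is in [4]. The scaling in Section 5 is the square-root law of covert communication [2].

## 2 Preliminaries

An MDP $\langle S,\mathcal A,L,\varphi,\ell\rangle$ has finite sets of states, actions and labels, a labelling $\ell:S\to L$, and a successor distribution $\varphi(s,a)$ for each action $a$ available in $s$. Every state has an available action. MDPs come with an initial distribution, and all their probabilities are rational. An LMC is an MDP with one action per state.

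A *strategy* maps histories to distributions over available actions. A strategy with *$m$ memory states* keeps a value in $[m]=\{1,\dots,m\}$, initially $1$. In each step it draws an action and the next memory value, depending only on the current state and memory value. It is *memoryless* if $m=1$. Strategies with $m$ memory states are exactly the memoryless strategies of the product $\mathcal D\times[m]$, whose actions also select the next memory value. We write $P^\alpha_s$ for the distribution of the trace $\ell(s_0)\ell(s_1)\cdots$ from $s_0=s$, and $P^\alpha$ when starting from the initial distribution.

A *measure* is a finite nonnegative measure on $L^\omega$, and $\|\cdot\|$ is the $L_1$-norm. We write $w\cdot P$ for the image of $P$ under prefixing by the word $w$, and $P\wedge Q$ for the largest measure below $P$ and $Q$. The *overlap* $\|P\wedge Q\|$ is monotone and subadditive in each argument, and
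$$d(\alpha,\beta)=\sup_O|P^\alpha(O)-P^\beta(O)|=1-\|P^\alpha\wedge P^\beta\|.$$
We write $P\ge_\varepsilon Q$ if $P+Z\ge Q$ for a measure $Z$ with $\|Z\|\le\varepsilon$. Absolute continuity and singularity are denoted by $\ll$ and $\perp$.

A measure is *finite-state* if it is a rational multiple of the trace distribution of an LMC. A *window function* of width $k$ is a nonnegative function of the first $k$ labels. Finite-state measures are effectively closed under sums, prefixing, and multiplication by rational-valued window functions.

**Proposition 1.** *Let $P,Q$ be finite-state measures.*

1. *[3] One can decide $P\perp Q$, and compute $\|P\wedge Q\|$, hence also $\|P-Q\|$, to any precision.*
2. *[13] If $P\perp Q$, there are sets $T_r\subseteq L^r$ such that $P(L^\omega\setminus T_rL^\omega)$ and $Q(T_rL^\omega)$ decay exponentially in $r$.*

The cited results concern probability measures. The general case follows by scaling and by adding sinks with distinct fresh labels. We also use Tarski's theorem that the first-order theory of the reals is decidable.

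**Lemma 2.** *For finite-state $P,Q$, both parts of the Lebesgue decomposition $P=P^{\rm ac}+P^\perp$ with respect to $Q$ are finite-state and computable.*

*Proof.* Run the LMC of $P$, and record the set $A$ of states in which the LMC of $Q$ can be after the word emitted so far. This is a finite Markov chain on pairs $(s,A)$. Let $\kappa(s,A)$ be the mass of the absolutely continuous part of $P_s$ with respect to $\sum_{t\in A}Q_t$.

Let $O$ be a $Q$-null set that carries $P^\perp$. Given a history ending in $(s,A)$, the trace lies outside $O$ with probability $\kappa(s,A)$. By Lévy's zero-one law this converges to the indicator of the complement of $O$. Since $\kappa$ takes finitely many values, almost surely the trace is in $O$ exactly when the chain reaches a pair with $\kappa=0$. These pairs are computable by Proposition 1. Conditioning a finite chain on reaching a set, or on avoiding it, gives a finite chain. ∎

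## 3 Bounded Memory

This section gives the approximation algorithm. We first remove the end components in which a strategy can influence the trace, and then analyse rare exits from the remaining ones.

### 3.1 Rigid and Flexible End Components

An *end component* is a nonempty set of state-action pairs that is closed under successors and strongly connected. The maximal end components (MECs) are disjoint and computable [8]. A memoryless strategy on a MEC is *inner* if it uses only actions of the MEC. If it has a unique stationary distribution, the trace distribution started from there is its *stationary law*.

A MEC is *rigid* if, for each of its states $s$, all inner strategies give the same trace distribution $R_s$ from $s$. It is *flexible* if two inner strategies of full support have different stationary laws. An MDP is *regular* if each MEC is rigid or flexible. These properties are decidable by Tarski's theorem, since trace equivalence is determined by words of length at most $2|S|$. Rigidity is even in P by [14].

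**Example 3.** Let a state have two actions, both leading back to it. The first emits a fair bit. The second emits, with equal probability, either $1$, or a fair bit followed by $0$. (In the state-labelled model, a separator label precedes each bit.) The actions give different distributions to the next bit, so the MEC is not rigid. Read backwards, however, the bits are independent and fair under every memoryless strategy. So it is not flexible either.

One bit of memory rules this out.

**Lemma 4.** *For every MDP $\mathcal D$ and every $m\ge2$, the MDP $\mathcal D\times[m]$ is regular.*

*Proof.* The MECs of the product are the sets $M\times[m]$ for MECs $M$ of $\mathcal D$. Suppose that $M\times[m]$ is not flexible. By continuity, all its inner strategies with a unique stationary distribution have the same stationary law.

Let $\Gamma$ be the transition matrix of the uniform inner strategy on $M$, and let $R_t$ be its trace distributions. Fix a pair $(s,a)$ of $M$ and put
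$$\Delta=\ell(s)\cdot\sum_t\varphi(s,a)(t)R_t-R_s .$$
It suffices to show $\Delta=0$ for all such pairs. Then every inner strategy gives $R_s$ from $(s,i)$, by induction on the length of words. We view $\Delta$ as the formal series $w\mapsto\Delta(wL^\omega)$.

Choose $r:L\to(0,1]$ and $\lambda\in(0,1)$. For $x\in[0,1)$ define a strategy as follows. It plays uniformly, except that in $(s,1)$ it plays $a$ instead with probability $x$. In each state $t$ it independently overwrites the memory with probability $\lambda$. The new value is $1$ with probability $r(\ell(t))$, and $2$ otherwise. As $(s,1)$ is reachable from everywhere, there is a unique stationary distribution $\pi_x$.

Let $F(w)$ be the stationary probability, for $x=0$, of emitting $w$ and then being in $(s,1)$. Put $F_0=\pi_0(s,1)>0$. Differentiate the stationary probability of a word $w$ at $x=0$. The change of the transitions contributes $\sum_{w=w_1w_2}F(w_1)\Delta(w_2)$. The derivative of $\pi_x$, summed over the memory, is the unique solution $y$ of
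$$y(\mathrm{Id}-\Gamma)=F_0\,(\varphi(s,a)-\Gamma(s)),\qquad y\mathbf 1=0.$$
So it contributes $F_0\Theta(w)$, for a series $\Theta$ independent of $r$ and $\lambda$. The total derivative is zero, hence
$$(F/F_0)\,\Delta=-\Theta .$$
Formal series in noncommuting variables have no zero divisors. So either $\Delta=0$, or $F/F_0$ is independent of $r$ and $\lambda$.

Assume the latter. For $x=0$, given the past states with labels $y_{-1},y_{-2},\dots$, the memory is $1$ with probability
$$g=\sum_{i\ge1}\lambda(1-\lambda)^{i-1}r(y_{-i}).$$
Comparing with the choice $r\equiv1$ shows that $g$ is almost surely constant given that the current state is $s$. For injective $r$ and $\lambda$ close to $1$, the value $g$ determines all past labels. Hence all paths of equal length in $M$ that end in $s$ emit the same word.

Now take two paths of equal length from $s$ and extend them to cycles $c_1,c_2$. The cycles $c_1c_2$ and $c_2c_1$ emit the same word, so the two paths do as well. Thus there is only one trace from $s$, and $\Delta=0$. ∎

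**Lemma 5.** *Replace all states of flexible MECs by a sink with a fresh label, using different labels in $\mathcal D$ and $\mathcal E$. This does not change $d^1_{\max}$.*

*Proof.* Let $\hat P^\alpha,\hat P^\beta$ be the trace measures of the runs that avoid flexible MECs. The new overlap is $\|\hat P^\alpha\wedge\hat P^\beta\|$, which is at most the old one.

Conversely, the inner strategies of full support form a connected set, so by continuity a flexible MEC has infinitely many stationary laws. Change $\alpha,\beta$ on the flexible MECs to such strategies. Choose them with laws that differ from each other and from those of all other bottom components of the two induced LMCs. This leaves $\hat P^\alpha,\hat P^\beta$ unchanged. By the ergodic theorem, the word frequencies in a trace almost surely reveal which flexible MEC, if any, the run entered. So the old overlap becomes $\|\hat P^\alpha\wedge\hat P^\beta\|$. ∎

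Until Theorem 11 we assume that all MECs are rigid and all strategies are memoryless.

### 3.2 Saturated Words

For a state $u$ of a MEC and a word $w$, let $u\cdot w$ be the set of states reached from $u$ by inner paths that emit $w$. Here a path $s_0\cdots s_n$ emits $\ell(s_0)\cdots\ell(s_{n-1})$. Using the uniform inner strategy, we see that
$$\text{on } wL^\omega,\text{ the measures } R_u \text{ and } w\cdot\textstyle\sum_{t\in u\cdot w}R_t \text{ have the same null sets.}\tag{1}$$
Call $(u,w)$ *saturated* if $u'\cdot w'w=u\cdot w$ whenever $u\in u'\cdot w'$. This is decidable by the subset construction. An inner path is saturated if its first state and its word form a saturated pair. Let $f(b)$ be the maximum, over $u$, of the $R_u$-probability that the prefix $w$ of length $b$ makes $(u,w)$ unsaturated.

**Lemma 6.** *If $(u,w)$ is saturated and $u\in u'\cdot w'$, then $(u',w'ww'')$ is saturated for all $w''$. Moreover, $f(b)\to0$ as $b\to\infty$.*

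*Proof.* If $u'\in z\cdot v$, then $z\cdot vw'w=u\cdot w=u'\cdot w'w$. Appending $w''$ gives the first claim. In each MEC, a pair that maximises $|u\cdot w|$ is saturated. Under the uniform inner strategy a path for this pair almost surely occurs. From then on the whole path is saturated, by the first claim. ∎

### 3.3 Slow Components

Fix a strategy $\alpha$ and an end component $N$ whose actions have positive probability. For $s\in N$ let $h(s)$ be the probability of an action outside $N$. Conditioning on actions of $N$ gives an irreducible chain $\Gamma$, with stationary distribution $\pi$.

Let $X_0,X_1,\dots$ be a run of $\Gamma$, and let $\mathbb E_u$ denote expectation for $X_0=u$. By rigidity its trace has distribution $R_u$. Put
$$W_t=\prod_{i<t}(1-h(X_i)).$$
We call $N$ *$\delta$-closed* if $h\le\delta$ and $\mathbb E_u[1-W_{T_v}]\le\delta$ for all $u,v\in N$, where $T_v$ is the hitting time of $v$. The latter quantity is the probability that $\alpha$ takes an action outside $N$ before it reaches $v$.

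**Lemma 7.** *Let $\delta:\mathbb N\to(0,1)\cap\mathbb Q$ be computable. One can assign to every strategy $\alpha$ a number $K\ge1$ and disjoint $\delta(K)$-closed end components, called slow, with the following property. Call a step light if its state-action pair is in no slow component. Then from every state the expected number of light steps is at most $K$. The number $K$ ranges over a computable finite set, and the assignment is effectively first-order definable.*

*Proof.* Let $J$ be the number of state-action pairs and $p$ the least positive transition probability. Let $x(s,a)\in[0,\infty]$ be the expected number of uses of $(s,a)$, summed over all start states. This is first-order definable from $\alpha$. Put $K_0=1$ and
$$K_{i+1}=\left\lceil \frac{|S|\,(JK_i+|S|)}{p\,\delta(JK_i)}\right\rceil .$$
Take the least $i\le J$ such that no $x(s,a)$ lies in $(K_i,K_{i+1}]$. Put $K=JK_i$. Call a pair *heavy* if $x(s,a)>K_{i+1}$, and light otherwise. The light pairs are used at most $K$ times in total.

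Let $(s,a)$ be heavy, with a successor $t\ne s$. Then $s$ is reachable from $t$ by heavy pairs. Otherwise a light step separates any two transitions from $s$ to $t$, giving $p\,x(s,a)\le K+|S|$, a contradiction. So the heavy pairs form disjoint end components, which we declare slow.

Consider the disjoint stretches of a run that begin at $s$ and last until the next visit to $t$. Their expected number, summed over start states, is at least $pK_{i+1}$. So from $s$ the probability of a light step before $t$ is at most $K/(pK_{i+1})\le\delta(K)/|S|$. Summing along a simple path of heavy transitions gives the required bound for all $u,v$. Finally, $h(s)\le K/K_{i+1}\le\delta(K)$. ∎

Let $N$ be $\delta$-closed with $h\not\equiv0$, and let $n\in\mathbb N$. An *exit type* $j=(s_0,\dots,s_n,v)$ describes $n$ steps within $N$ followed by a light step to $v$. Put $u_j=s_0$, $v_j=v$, $w_j=\ell(s_0)\cdots\ell(s_n)$, and
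$$\theta_j=\prod_{i<n}\Gamma(s_i,s_{i+1})\sum_{a\text{ light}}\alpha(s_n)(a)\,\varphi(s_n,a)(v),\qquad q_j=\frac{\pi(u_j)\,\theta_j}{\sum_s\pi(s)h(s)}.$$
The $q_j$ sum to $1$. We call $j$ saturated if $(u_j,w_j)$ is. The next bound does not depend on $\alpha$, even though some entries of $\pi$ may be arbitrarily small.

**Lemma 8.** *If $n=|S|b$, the unsaturated types have total $q$-weight at most $|S|^2f(b)$.*

*Proof.* Under $q$, given $s_n$, the sequence $s_n,s_{n-1},\dots,s_0$ is a run of the time reversal of $\Gamma$. Cut the path into $|S|$ segments of length $b$. Since $\pi$ takes at most $|S|$ values, some segment leads from a state $z$ to a state $z'$ with $\pi(z)\le\pi(z')$. If $j$ is unsaturated, then so is this segment, by Lemma 6. For a fixed segment with given last state $z'$, the probability of having both properties is at most
$$\sum_{z:\ \pi(z)\le\pi(z')}\frac{\pi(z)f(b)}{\pi(z')}\le|S|f(b).\qquad∎$$

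For $u\in N$ and a word $w$ of length $t$, put
$$c_u(w,j)=(1-n\delta)\,\theta_j\,\mathbb E_u[W_t;\ X_0\cdots X_t\text{ emits }w,\ X_t=u_j].$$
This is a lower bound on the probability that $\alpha$, from $u$, emits $w$ and then follows $j$, with no light step before the last step of $j$. These events are disjoint for different $(w,j)$. For a family of measures $G=(G_j)_j$ define
$$\Phi_u(G)=\sum_{w,j}c_u(w,j)\;w\cdot G_j,\qquad q'_j=\sum_wc_u(w,j).$$
Then
$$P^\alpha_u\ge\Phi_u\big((w_j\cdot P^\alpha_{v_j})_j\big),\qquad \|\Phi_u(G)\|=\sum_jq'_j\|G_j\|,\qquad\sum_jq'_j\le1.\tag{2}$$
The following lemma, proved in Appendix A, says that a local disturbance at the exit time averages out.

**Lemma 9.** *Given $n,k,B$ and $\varepsilon'>0$, one can compute $\delta\in(0,1)$ with $n\delta\le1/2$ such that the following holds for every strategy, every $\delta$-closed $N$ with $h\not\equiv0$, and every $u\in N$. We have $\sum_j|q'_j-q_j|\le\varepsilon'$. Further, for all window functions $g_j\le B$ of width $k$,*
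$$\Big\|\Phi_u\big((g_jR_{u_j})_j\big)-\Big(\sum_jq_j\|g_jR_{u_j}\|\Big)R_u\Big\|\le\varepsilon'.$$

### 3.4 The Algorithm

Fix a rational $\varepsilon\in(0,1)$. For each $K\ge1$ compute the following, in order.

1. Put $I=\lceil K/\varepsilon\rceil$ and $\varepsilon'=\varepsilon/(5I)$.
2. Choose $n=|S|b$ with $|S|^2f(b)\le\varepsilon'$.
3. Call the measures $w\cdot R_t$ with $|w|\le I+n+1$ *atoms*. For each atom and each MEC state $u$, find a rational window function $g$ such that $gR_u$ is within $\varepsilon'$ of the atom's absolutely continuous part with respect to $R_u$. Window functions are dense among densities, so a search using Proposition 1 and Lemma 2 succeeds. Let $k$ and $B$ bound their widths and values.
4. Let $\delta(K)$ be given by Lemma 9.

Apply Lemma 7 with this function $\delta$. For a strategy $\alpha$, with its number $K$, define measures $\rho^i_s$ for $0\le i\le I$. Start with $\rho^0_s=0$.

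- If $s$ is in no slow component, let $\rho^{i+1}_s=\ell(s)\cdot\sum_{a,t}\alpha(s)(a)\,\varphi(s,a)(t)\,\rho^i_t$.
- If $s$ is in a slow component with $h\equiv0$, let $\rho^{i+1}_s=R_s$.
- Otherwise, decompose $w_j\cdot\rho^i_{v_j}=G^{\rm ac}_j+G^\perp_j$ with respect to $R_{u_j}$, for each exit type $j$ of the component. Let $\rho^{i+1}_s=\big(\sum_jq_j\|G^{\rm ac}_j\|\big)R_s$.

Let $\rho(\alpha)$ be the average of the $\rho^I_s$ under the initial distribution. All these measures are nonnegative combinations of atoms, with total weight at most $1$. The Lebesgue decomposition is linear, and the absolutely continuous parts of atoms have computable rational masses. Hence the coefficients of $\rho(\alpha)$ are effectively first-order definable from $\alpha$.

We will show that $P^\alpha$ nearly dominates $\rho(\alpha)$, and that slowing $\alpha$ down exposes the remaining mass. For $\eta\in(0,1]$, obtain $\alpha_\eta$ by multiplying the probabilities of light actions at states of slow components by $\eta$, and rescaling the heavy ones. This preserves $\Gamma$, the $q_j$, and $\delta$-closedness.

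Let $R$ be the sum of the stationary laws of the uniform inner strategies on all MECs of both MDPs. Define the finite-state measure
$$\Omega=\sum_{w\in L^*}(2|L|)^{-|w|}\,w\cdot R .$$
Since $R$ is shift-invariant,
$$\Omega(L^tO)\le2R(O)+2^{-t}\Omega(O)\le3\,\Omega(O)\tag{3}$$
for all $t$ and all events $O$. Every atom is $\ll\Omega$. So is every trace distribution of a memoryless strategy, because almost every run ends in an end component.

Call a bounded family of measures $(\sigma^\eta)$ *escaping* if there are events $O_\eta$ such that, as $\eta\to0$,
$$\sigma^\eta(L^\omega\setminus O_\eta)\to0\qquad\text{and}\qquad\Omega(O_\eta)=o(\eta^c)\text{ for every }c.$$
Then $\|\sigma^\eta\wedge Q\|\to0$ for every fixed measure $Q\ll\Omega$.

**Lemma 10.** *For all $s$ and $i\le I$ there is an escaping family $(\sigma^{i,\eta}_s)$ such that for all $\eta\in(0,1]$:*

- *(a) $P^{\alpha_\eta}_s\ge_{3i\varepsilon'}\rho^i_s+\sigma^{i,\eta}_s$;*
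- *(b) $\|\rho^i_s\|+\|\sigma^{i,\eta}_s\|\ge p^i_s-5i\varepsilon'$, where $p^i_s$ is the probability under $\alpha$ of fewer than $i$ light steps from $s$.*

*Proof.* We use induction on $i$. For $i=0$, and in slow components with $h\equiv0$, take $\sigma=0$. Outside slow components, define $\sigma$ by the same recursion as $\rho$; it is escaping by (3).

It remains to treat a state $u$ in a slow component with $h\not\equiv0$. Let $\Phi_u$ refer to $\alpha_\eta$. Put $H_j=G^\perp_j$ if $j$ is saturated, and $H_j=0$ otherwise. Define
$$\sigma^{i+1,\eta}_u=\Phi_u\big((w_j\cdot\sigma^{i,\eta}_{v_j})_j\big)+\Phi_u(H).\tag{4}$$

*Proof of (a).* By (2) and the induction hypothesis,
$$P^{\alpha_\eta}_u\ge_{3i\varepsilon'}\Phi_u(G^{\rm ac})+\sigma^{i+1,\eta}_u .$$
By step 3, each $G^{\rm ac}_j$ is within $\varepsilon'$ of some $g_jR_{u_j}$, with $g_j\le B$ of width $k$. So Lemma 9 gives $\|\Phi_u(G^{\rm ac})-\rho^{i+1}_u\|\le3\varepsilon'$.

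*Proof of (b).* By (a) we have $\|\rho^i_v\|+\|\sigma^{i,\eta}_v\|\le2$ for all $v$. Replacing $q'$ by $q$ in the mass of (4) therefore costs at most $2\varepsilon'$. The unsaturated types cost at most $\varepsilon'$, by Lemma 8. Hence
$$\|\rho^{i+1}_u\|+\|\sigma^{i+1,\eta}_u\|\ge\sum_jq_j\big(\|\rho^i_{v_j}\|+\|\sigma^{i,\eta}_{v_j}\|\big)-3\varepsilon'.$$
Now condition on the first light step under $\alpha$. With $q'$ taken for $\eta=1$,
$$p^{i+1}_u\le\sum_jq'_jp^i_{v_j}+\Big(1-\sum_jq'_j\Big)\le\sum_jq_jp^i_{v_j}+2\varepsilon'.$$
The induction hypothesis gives (b).

*The first summand of (4) is escaping.* Let $O_\eta$ witness that all $\sigma^{i,\eta}_v$ are escaping. The first light step under $\alpha_\eta$ has expected time $O(1/\eta)$, so the terms with $|w|>\eta^{-2}$ have vanishing mass. Thus the union of the sets $L^tO_\eta$ over $t\le\eta^{-2}+n+1$ is a witness, by (3).

*The second summand is escaping.* Suppose that $c_u(w,j)>0$ and $j$ is saturated. Then $u_j\in u\cdot w$, so $u\cdot ww_j=u_j\cdot w_j$. The measure $H_j$ is carried by $w_jL^\omega$ and is singular to $R_{u_j}$. By (1) it follows that $w\cdot H_j\perp R_u$. Hence $\Phi_u(H)$ is carried by an $R_u$-null set $Z_\eta$.

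Let $\Omega^\perp$ be the singular part of $\Omega$ with respect to $R_u$. It is finite-state by Lemma 2. Take sets $T_r$ for $R_u$ and $\Omega^\perp$ from Proposition 1. Put $r=\lceil\eta^{-1/2}\rceil$ and $O_\eta=Z_\eta\cap T_rL^\omega$. Then $\Omega(O_\eta)\le\Omega^\perp(T_rL^\omega)$, which is exponentially small in $r$.

The terms of $\Phi_u(H)$ with $|w|<r$ have mass $O(\eta r)$. The other terms correspond to runs with no light step among the first $r$ steps. So they give mass at most $R_u(L^\omega\setminus T_rL^\omega)$ to the complement of $O_\eta$. Both bounds tend to $0$. ∎

**Theorem 11.** *Given MDPs $\mathcal D,\mathcal E$ and $m\ge2$, one can compute $d^m_{\max}$ to any precision. The same holds for $m=1$ if $\mathcal D$ and $\mathcal E$ are regular.*

*Proof.* By Lemmas 4 and 5 we may assume that $m=1$ and all MECs are rigid. Put
$$\omega=\inf_{\alpha,\beta}\|\rho(\alpha)\wedge\rho(\beta)\|.$$
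This number is computable to any precision. Indeed, the coefficient vectors of $(\rho(\alpha),\rho(\beta))$ range over a bounded first-order definable set, so we can decide which cells of a rational grid it meets. The overlap is $1$-Lipschitz in the coefficients for the $L_1$-norm, and Proposition 1 approximates it at grid points.

It remains to show that
$$\omega-2\varepsilon\le1-d^1_{\max}\le\omega+6\varepsilon .$$
Lemma 10(a) with $\eta=1$ gives $P^\alpha\ge_\varepsilon\rho(\alpha)$ and $P^\beta\ge_\varepsilon\rho(\beta)$. This proves the left inequality.

By Markov's inequality, $p^I_s\ge1-\varepsilon$. So Lemma 10 gives an escaping family with $P^{\alpha_\eta}\ge_\varepsilon\rho(\alpha)+\sigma^\eta$ and $\|\rho(\alpha)+\sigma^\eta\|\ge1-2\varepsilon$. Comparing masses yields $\rho(\alpha)+\sigma^\eta\ge_{3\varepsilon}P^{\alpha_\eta}$. Hence, for every fixed $Q\ll\Omega$,
$$\limsup_{\eta\to0}\|P^{\alpha_\eta}\wedge Q\|\le\|\rho(\alpha)\wedge Q\|+3\varepsilon .$$
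Apply this with $Q=P^{\beta_{\eta'}}$. Then let $\eta'\to0$ and apply the corresponding inequality for $\beta$ with $Q=\rho(\alpha)$. We obtain $1-d^1_{\max}\le\|\rho(\alpha)\wedge\rho(\beta)\|+6\varepsilon$ for all $\alpha,\beta$. ∎

## 4 Unbounded Memory

The algorithm above relies on late exits being unpredictable. With unbounded memory, a strategy can instead wait for a long word that the observer also recognises.

We use the following result of Condon and Lipton [5], see also [16]. For every fixed rational $\delta\in(0,1/2)$, no algorithm distinguishes probabilistic automata that accept some word with probability greater than $1-\delta$ from those that accept every word with probability at most $\delta$.

**Theorem 12.** *For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes $d^\infty_{\max}\le\varepsilon$ from $d^\infty_{\max}\ge1-\varepsilon$. This holds even if $\mathcal E$ emits independent uniform labels, and also for the supremum over finite-memory strategies.*

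*Proof.* Fix an integer $k\ge2/\varepsilon$ and put $\delta=k^{-3}$. Take an automaton over $\Sigma$, and let $L=(\Sigma\cup\{\#\})\times[k]$. Let $\mathcal E$ generate the uniform distribution $U$.

By default, $\mathcal D$ also emits uniform labels. It simulates the automaton on their first components, restarting after each $\#$. In accepting states it has a second action, *fire*. This makes the second component of the next label $1$, and leaves the first component uniform. After that, $\mathcal D$ emits uniform labels forever, without choices.

Suppose that a word $v$ is accepted with probability greater than $1-\delta$. Fire, if possible, right after the first occurrence of $\#v$. This needs only finite memory. The next label has second component $1$ with probability at least $1-\delta$, compared to $1/k$ under $U$. So the distance is at least $1-\varepsilon$.

Suppose that all words are accepted with probability at most $\delta$, and fix any strategy. For $w\in L^t$, write the probability of emitting $w$ and then firing as $f_t(w)\,U(wL^\omega)$. Then $f_t\le\delta$. The default action emits a uniform label, so the probability of emitting $w$ without having fired is $(1-\sum_{i<t}f_i)\,U(wL^\omega)$. Hence $\sum_tf_t\le1$ along every trace.

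Let $y_t$ be the second component of the $t$th label. The density of the first $n$ labels with respect to $U$ is
$$Z_n=1+\sum_{t<n}f_t\,(k\,\mathbf 1_{y_{t+1}=1}-1).$$
The summands are martingale differences under $U$. So
$$\mathbb E(Z_n-1)^2\le k\,\mathbb E\sum_tf_t^2\le k\delta .$$
The distance is $\lim_n\frac12\mathbb E|Z_n-1|\le1/k\le\varepsilon$. ∎

## 5 Shared Coins and the Hausdorff Distance

We return to memoryless strategies. In Lemma 5, a strategy that can influence the trace repeatedly does so forever. In this section we force a trade-off: a signal of strength $x$ is observed for only about $1/x^2$ rounds. Whether it can then be detected is undecidable.

A *word generator* is a finite labelled Markov chain that almost surely terminates, having emitted a nonempty word. The following lemma is proved in Appendix B.

**Lemma 13.** *From a two-counter machine one can compute word generators with distributions $P,Q$ of equal support such that:*

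- *if the machine does not halt, then $\sum_wP(w)^2/Q(w)\le4$;*
- *if it halts, then $\sup_wP(w)^2/Q(w)=\infty$.*

Our MDPs draw independent *blocks* until a block *stop* occurs, and then enter a sink. The blocks can be read off the trace. For the analysis we continue drawing after *stop*. For block distributions write $\chi^2(B,B')=\sum_b(B(b)-B'(b))^2/B'(b)$.

**Lemma 14.**

1. *If $B(\mathit{stop})=B'(\mathit{stop})=s>0$, the traces have distance at most $\sqrt{\chi^2(B,B')/(2s)}$.*
2. *Compare the number of occurrences of a block in $n$ draws with $n(q+g/2)$, where $g>0$. This distinguishes probability $q$ from any probability at least $q+g$, with both errors at most $4(q+g)/(ng^2)$.*

*Proof.* The expected number of draws until *stop* is $1/s$. By the chain rule, the Kullback–Leibler divergence of the traces is $\mathrm{KL}(B\|B')/s\le\chi^2(B,B')/s$. Pinsker's inequality gives item 1. Item 2 follows from Chebyshev's inequality and the monotonicity of the binomial distribution in its parameter. ∎

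**Theorem 15.** *For every $\varepsilon\in(0,1)$, no algorithm distinguishes $d_{\rm coin}\le\varepsilon$ from $d_{\rm coin}=1$, even if each MDP has only two states with a choice.*

*Proof.* Take $P,Q$ from Lemma 13 and a positive rational $\xi\le\varepsilon^2/3$. In each round, with probability $\xi$, the MDP tosses the shared coin, and on heads tosses it again. Two heads give *stop*. On heads followed by tails, $\mathcal D$ emits a word from $P$ and $\mathcal E$ emits a word from $Q$. In all other cases both emit a word from $Q$. We add dummy states so that every round starts with the same three fresh labels.

If heads has probability $x$, the block distributions are
$$B_{\mathcal E}=(1-\xi x^2)\,Q+\xi x^2\,\mathit{stop},\qquad B_{\mathcal D}=B_{\mathcal E}+\xi x(1-x)(P-Q).$$
They agree for $x=0$. If the machine does not halt, then $\chi^2(B_{\mathcal D},B_{\mathcal E})\le6\xi^2x^2$. So the distance is at most $\sqrt{3\xi}\le\varepsilon$ for all $x$.

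Suppose that it halts. Let $\lambda>0$, and take $w$ with $Q(w)\le P(w)/2$. For $x\le1/2$, test the block $w$ with $q=B_{\mathcal E}(w)$, $g=\xi xP(w)/4$ and $n=\lceil\lambda/x^2\rceil$. A *stop* occurs within $n$ rounds with probability at most $n\xi x^2$. Letting $x\to0$ gives
$$d_{\rm coin}\ge1-\lambda\xi-\frac{128\,Q(w)}{\lambda\xi^2P(w)^2}.$$
Choosing first $\lambda$ and then $w$ brings this arbitrarily close to $1$. ∎

For the Hausdorff distance no parameters are shared. The trade-off arises because one MDP can imitate an action of the other only by combining two of its own.

**Theorem 16.** *For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes $d_H\le\varepsilon$ from $d_H\ge1-\varepsilon$. This holds even if $\mathcal D$ has three states with a choice and $\mathcal E$ is $\mathcal D$ with one action deleted.*

*Proof.* Take $P,Q$ from Lemma 13. Fix a positive rational $\zeta\le(\varepsilon/5)^2$ and put $\xi=\zeta^2$. Blocks other than *stop* are pairs $\langle u,v\rangle$, whose entries are generated words or the empty word $\circ$. Such a block is emitted as $\#\#\,u\,|\,v$. Below, an entry $P$ or $Q$ means an independent sample. The states $c_1,c_3$ emit the second $\#$, and $c_2$ emits the bar.

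Each round of $\mathcal D$ starts with one of the following branches.

- With probability $\xi$, go to $c_1$. Action 0 gives $\langle\circ,\circ\rangle$. Action 1 emits a left entry from $P$ and goes to $c_2$.
- With probability $\xi$, go to $c_2$ with an empty left entry. In $c_2$, action 0 gives an empty right entry and action 1 gives one from $P$.
- With probability $\xi$, go to $c_3$. Action 0 gives $\langle\circ,\circ\rangle$ and action 1 gives *stop*. Action 2 gives $\langle P,P\rangle$ with probability $\zeta^2$, *stop* with probability $\zeta^3$, and $\langle\circ,\circ\rangle$ otherwise.
- With probability $1/4$ each, emit $\langle Q,\circ\rangle$ or $\langle\circ,Q\rangle$. With the remaining probability, emit $\langle\circ,\circ\rangle$.

The MDP $\mathcal E$ lacks action 2. Let $x_i$ be the probability of action 1 in $c_i$, and let $b$ be $\zeta^2$ times the probability of action 2. For generated words $w,w'$, the block distribution is as follows.

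| Block | Probability |
|---|---|
| *stop* | $\xi(x_3+\zeta b)$ |
| $\langle w,w'\rangle$, a *double* block | $\xi(x_1x_2+b)\,P(w)P(w')$ |
| $\langle w,\circ\rangle$ | $Q(w)/4+\xi x_1(1-x_2)P(w)$ |
| $\langle\circ,w\rangle$ | $Q(w)/4+\xi x_2P(w)$ |
| $\langle\circ,\circ\rangle$ | the rest, at least $1/4$ |

*Suppose that the machine does not halt.* Every strategy of $\mathcal E$ is one of $\mathcal D$, so it suffices to imitate a strategy of $\mathcal D$ with $b>0$. Put $x'_3=x_3+\zeta b\le1$. Both MDPs then stop with the same probability $s\ge\xi\zeta b$.

If $x_1x_2+b\le1$, put $x'_i=\min(1,x_i+t)$ for $i=1,2$. At $t=\sqrt b$ we have $x'_1x'_2\ge x_1x_2+b$, so equality holds for some $t\le\sqrt b$. For this $t$ the double blocks have equal probabilities. Those of $\langle w,\circ\rangle$ and $\langle\circ,w\rangle$ differ by at most $\xi\sqrt b\,P(w)$ each, and those of $\langle\circ,\circ\rangle$ by at most $2\xi\sqrt b$. By Lemma 13,
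$$\chi^2\le48\,\xi^2b\le48\,\zeta s .$$

If $x_1x_2+b>1$, keep $x_1,x_2$. Since $x_1x_2\ge1/2$, we get $\chi^2\le2\xi b^2+4\xi^2b^2\le3\zeta s$.

In both cases Lemma 14 bounds the distance by $5\sqrt\zeta\le\varepsilon$.

*Suppose that the machine halts.* Take $w$ with $4Q(w)\le\xi\zeta P(w)^2$. In $\mathcal D$, put $x_1=x_2=x_3=0$ and let $b>0$ tend to $0$. Put
$$n=\Big\lceil\frac1{\xi b\sqrt\zeta}\Big\rceil,\qquad q=\frac{Q(w)}4,\qquad g=\frac{\xi\sqrt{\zeta b}\,P(w)}2 .$$
The error bound of Lemma 14(2) is then at most $\sqrt\zeta+o(1)$.

Let $O$ be the event that the first $n$ blocks contain no *stop*, at least one double block, and fewer than $n(q+g/2)$ copies of each of $\langle w,\circ\rangle$ and $\langle\circ,w\rangle$. In $\mathcal D$ it fails with probability at most
$$n\xi\zeta b+(1-\xi b)^n+2\sqrt\zeta+o(1)\le4\sqrt\zeta+o(1).$$

Now take any strategy $x'$ of $\mathcal E$. If $x'_1x'_2\le\zeta b$, a double block occurs in $n$ rounds with probability at most $\sqrt\zeta+o(1)$. Otherwise, either $x'_2\ge\sqrt{\zeta b}$, or $x'_1\ge\sqrt{\zeta b}$ and $x'_2\le1/2$. Then one of the two tested blocks has probability at least $q+g$. So in every case $O$ has probability at most $\sqrt\zeta+o(1)$, uniformly in $x'$. Hence $d_H\ge1-5\sqrt\zeta\ge1-\varepsilon$. ∎

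## 6 Conclusions

The worst-case total variation distance of two labelled MDPs can be computed to any precision for every memory bound $m\ge2$. By Theorems 11 and 12, there is no computable bound on the memory needed to come close to the supremum over all finite-memory strategies. Memoryless strategies do not by themselves ensure computability, as Theorems 15 and 16 show.

We leave open whether $d^1_{\max}$ is computable for MDPs that are not regular, such as the one in Example 3. Our algorithm also does not cover two initial distributions in a single MDP whose shared states are governed by one strategy. Finally, we have not determined the complexity of the approximation problem.

## References

1. S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? ATVA 2011.
2. B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.* 31, 2013.
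3. T. Chen, S. Kiefer. On the total variation distance of labelled Markov chains. CSL-LICS 2014.
4. D. Chistikov, S. Kiefer, A. Murawski, D. Purser. The big-O problem for labelled Markov chains and weighted automata. CONCUR 2020.
5. A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. FOCS 1989.
6. O. Darwin, S. Kiefer. On the sequential probability ratio test in hidden Markov models. CONCUR 2022.
7. L. Daviaud, M. Jurdziński, R. Lazić, F. Mazowiecki, G. Pérez, J. Worrell. When is containment decidable for probabilistic automata? ICALP 2018.
8. L. de Alfaro. *Formal Verification of Probabilistic Systems.* PhD thesis, Stanford, 1997.
9. S. Z. Fatmi, S. Kiefer, J. C. A. Main, D. Parker. Perturbation equivalence in labelled Markov chains. arXiv:2609.13401, 2026.
10. N. Fijalkow, S. Kiefer, M. Shirmohammadi. Trace refinement in labelled Markov decision processes. *Log. Methods Comput. Sci.* 16, 2020.
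11. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.
12. S. Kiefer. On computing the total variation distance of hidden Markov models. ICALP 2018.
13. S. Kiefer, A. P. Sistla. Distinguishing hidden Markov chains. LICS 2016.
14. S. Kiefer, Q. Tang. Comparing labelled Markov decision processes. FSTTCS 2020.
15. S. Kiefer, Q. Tang. Minimising the probabilistic bisimilarity distance. CONCUR 2024.
16. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.

## A Proofs of Section 3

*Proof of Lemma 9.* Assume $B\ge1$ and $n\delta\le1/2$. Let $Y$ be the trace of $X$, and put
$$\psi_t=\sum_{j:\ u_j=X_t}\theta_j\,g_j(Y_tY_{t+1}\cdots),\qquad\kappa=\sum_jq_j\|g_jR_{u_j}\|\le B .$$
By the Markov property and rigidity, for every event $O$,
$$\Phi_u\big((g_jR_{u_j})_j\big)(O)=(1-n\delta)\,\mathbb E_u\Big[\mathbf 1_{Y\in O}\sum_tW_t\psi_t\Big].$$
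Almost surely $\sum_tW_th(X_t)=1$. Put $\xi_t=\psi_t-\kappa h(X_t)$ and $Z=\sum_tW_t\xi_t$. The norm in the lemma is then at most $\mathbb E_u|Z|+n\delta B$. We bound the second moment of $Z$.

We have $\sum_{j:\,u_j=z}\theta_j=\mathbb E_zh(X_n)$ for every $z\in N$. Hence $\psi_t\le B\,\mathbb E[h(X_{t+n})\mid X_t]$ and $|\xi_t|\le B\delta$. Also $W_t\le2W_{t+n}$. For every stopping time $T\le\infty$, telescoping therefore gives
$$\mathbb E_u\sum_{t<T}W_t|\xi_t|\le3B\,\mathbb E_u[1-W_{T+n}].\tag{5}$$

Put $V(u)=\mathbb E_uZ$. By (5), $|V|\le3B$. Splitting $Z$ at $T_v$ and using (5) again gives
$$|V(u)-V(v)|\le3B(n+1)\delta+3B\delta=3B(n+2)\delta .$$
Further, $V(u)=\mathbb E_u\xi_0+(1-h(u))(\Gamma V)(u)$. By the choice of $\kappa$, the stationary mean of $\xi_0$ is zero. So averaging over $\pi$ yields
$$\sum_u\pi(u)h(u)(\Gamma V)(u)=0 .$$
Thus a convex combination of the values of $V$ is zero, and $|V|\le3B(n+2)\delta$.

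Now use $Z^2\le2\sum_tW_t\xi_t\sum_{t'\ge t}W_{t'}\xi_{t'}$. The first $k$ terms of the inner sum are at most $kB\delta$ in total absolute value. The states $X_0,\dots,X_{t+k}$ determine $W_t\xi_t$, and given them the remaining terms have expectation $W_{t+k}V(X_{t+k})$. With (5) we obtain
$$\mathbb E_uZ^2\le6B^2(k+3n+6)\,\delta .$$

Choose $\delta$ such that $B\sqrt{6(k+3n+6)\delta}+n\delta B\le\varepsilon'/2$. This proves the second claim, even with $\varepsilon'/2$. Taking constant functions $g_j\in\{0,1\}$ and comparing masses shows that $q'$ and $q$ differ by at most $\varepsilon'/2$ on every set of types. This proves the first claim. ∎

## B Proofs of Section 5

*Proof of Lemma 13.* Each of the machine's $T$ transitions increments a counter, decrements a positive counter, or checks that a counter is zero. Both counters start at zero.

Let $\mathcal K$ be the regular language of words $z_0t_1z_1\cdots t_mz_m$ of the following form. The sequence $t_1\cdots t_m$ is a path in the control graph from the initial state to the halting state. Each $z_k$ lists three numbers $n_k^0,n_k^1,n_k^2\ge0$ in unary, using three different letters. Write $N=n^0_0$. The intended encoding of counter values $c_1,c_2$ is $(N,N2^{c_1},N2^{c_2})$.

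We impose the constraints $n^1_0=N$ and $n^2_0=N$. If $t_k$ acts on counter $i$, we require $n^j_k=n^j_{k-1}$ for $j\ne i$, and:

- for an increment, $n^i_k=2n^i_{k-1}$;
- for a decrement, $2n^i_k=n^i_{k-1}$ and $n^i_{k-1}\ge2n^0_{k-1}$;
- for a zero test, $n^i_k=n^i_{k-1}$ and $n^i_{k-1}\le n^0_{k-1}$.

Write each constraint as $\lambda\le0$ for a linear form $\lambda$, using two forms per equation. Let $V=\sum_\lambda\max(\lambda,0)$ be the total violation.

*Claim: if $t_1\cdots t_m$ is not a legal run, then $V\ge N/4$.* We may assume $V\le N$. As long as the run is legal, with current counter values $c_i$, adding up the errors gives
$$|n^0_k-N|\le V\qquad\text{and}\qquad|n^i_k2^{-c_i}-N|\le V.$$
The first illegal step is a zero test with $c_i\ge1$ or a decrement with $c_i=0$. In either case its inequality is violated by at least $2(N-V)-(N+V)$. So $V\ge N-3V$, proving the claim.

For $w\in\mathcal K$ define
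$$H(w)=2\,(2T)^m\prod_{k,j}(n^j_k+1)(n^j_k+2),\qquad A(w)=H(w)\,2^{-N}\prod_\lambda(1+16^\lambda).$$
Since $\sum_{n\ge0}\frac1{(n+1)(n+2)}=1$, we have $\sum_{w\in\mathcal K}1/H(w)\le1$. If the machine does not halt, the last product is at least $16^V\ge2^N$ by the claim, so $\sum_{w\in\mathcal K}1/A(w)\le1$. If it halts, consider the intended encodings of the halting run as $N\to\infty$. The last product is bounded and $H$ grows polynomially in $N$, so $A\to0$.

The function $A$ is computed by a weighted automaton with nonnegative rational weights. For each form $\lambda$, the automaton guesses one summand of $1+16^\lambda$. If it guesses the second, it multiplies the weight of each letter by $16$ to the power of the corresponding coefficient of $\lambda$. Each form involves at most two consecutive triples, so boundedly many guesses are stored at any time. The factor $(n+1)(n+2)$ is twice the number of ways to cut a unary string of length $n$ into three pieces. Finally, weighted automata are closed under pointwise products.

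Extend the alphabet by dummy letters. Let $P$ emit independent uniform symbols, from this alphabet and an end marker, until the marker appears. We identify a word with its marked version. As $A$ grows at most exponentially, at a computable rate, sufficiently many dummy letters ensure $\sum_{w\in\mathcal K}P(w)^2A(w)\le1$. Define
$$Q(w)=\begin{cases}P(w)^2A(w)/C&\text{if }w\in\mathcal K,\\ P(w)/C&\text{otherwise,}\end{cases}$$
where $C\le2$ normalises the sum.

A nonnegative rational weighted automaton computes $Q$. Trim it, and rescale each transition by the total accepted weight from its target divided by that from its source. These totals are rational and computable by linear algebra. The result is a word generator for $Q$.

Now $P(w)^2/Q(w)$ equals $C/A(w)$ on $\mathcal K$ and $C\,P(w)$ elsewhere. So its sum is at most $4$ if the machine does not halt, and it is unbounded if the machine halts. ∎
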